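\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bE}{{\bf E}}
\newcommand{\bB}{{\bf B}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{{\rm d}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Li}{Li}

\begin{document}

\title[The market mode on two time scales]{The market mode on two time scales:\\
angle fluctuations and loss of orientation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We follow in time the top eigenvector of a covariance matrix measured by an
exponential moving average with rate $q/N$. The returns are independent Gaussian
vectors in dimension $N$, whose true covariance is constant, with one eigenvalue
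$\Lambda$ and all others equal to $1$. We let $N\to\infty$ at fixed $q$, with
$\Lambda$ either fixed above the outlier threshold or diverging at most linearly in
$N$. If the sign of the eigenvector is chosen by continuity from day to day, how long
is it remembered? We prove that it becomes a telegraph process on a time scale $T_N$.
For fixed $\Lambda$, $\ln T_N\sim N\Delta$ with an explicit barrier $\Delta$, and the
sign is lost while the top eigenvalue stays outside the noise band. For diverging
$\Lambda$, $\ln T_N\sim N(\ln\Lambda)^2/(4q)$. We also find the Gaussian limit, on
the time scale $N$, of the angle between the eigenvector and its true direction. For
diverging $\Lambda$ it differs from the prediction of the P\"oschl--Teller diffusion
of Allez and Bouchaud: a factor $1+q$ in the variance becomes $1+q/3$, and the process
is not Markov unless $q=3$. Both process limits hold for finite-dimensional
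distributions.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

An empirical covariance matrix keeps moving even when the true one does not. To detect
a real evolution of its eigenvectors, one has to know what measurement noise does by
itself. The simplest benchmark is the exponential moving average
\begin{equation}\label{ema}
\bE_t=(1-\eps)\bE_{t-1}+\eps\,|r^t\rangle\langle r^t|
\end{equation}
of independent Gaussian returns in dimension $N$, with true covariance
${\bf I}+(\Lambda-1)|\phi\rangle\langle\phi|$. In finance the unit vector $\phi$ is
the market mode. It is estimated by the top eigenvector $\phi^t$ of $\bE_t$.

Allez and Bouchaud \cite[Section 5]{AB}, building on \cite{PBL}, studied this model
by perturbation theory for large $\Lambda$ and fixed $q=\eps N$. They made two
predictions. The first is that the angle $\theta_t$ between $\phi^t$ and $\phi$ follows
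a one-dimensional diffusion, which they named after P\"oschl and Teller. The second
concerns a quantity that can be measured without knowing $\phi$:
\begin{equation}\label{plateau}
\E\,\langle\phi^t|\phi^{t+\tau}\rangle\approx 1-2\mu\,(1-e^{-\eps\tau}),
\qquad \mu=\frac{q}{4\Lambda}.
\end{equation}

Formula \eqref{plateau} hides a question. An eigenvector is defined up to sign, and an
observer who does not know $\phi$ will choose the sign by continuity, so that
$\langle\phi^t|\phi^{t-1}\rangle>0$. But a real eigenvector carried around a
degeneracy comes back reversed \cite{HLH}. The observer may therefore end up holding
an estimate of $-\phi$. Does this happen, and after how long?

We answer this question in the limit $N\to\infty$, for $\Lambda$ fixed above the
outlier threshold and also for $\Lambda\to\infty$ with $\Lambda=O(N)$. The overlap
relaxes in two steps. It reaches a plateau in a time of order $N$, and then decays
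exponentially to zero on a time scale $T_N$ whose logarithm we compute to leading order
(Theorem \ref{th:sign}). For fixed $\Lambda$, the barrier is the least cost for the
market eigenvalue to sink and for a noise eigenvalue to rise until they meet. They meet
strictly outside the noise band.

The same tools determine the fluctuations of the angle during the first step (Theorem
\ref{th:angle}). They confirm \eqref{plateau} as a limit in probability. They do not
confirm the P\"oschl--Teller description, which gives the wrong variance for every
$q>0$.

Earlier results deal with a fixed date or with typical overlaps. The limits of the
outlier and of the angle at a fixed date are known, including for unequal weights
\cite{Paul,DY}, and we claim no novelty for them. Gaussian fluctuations at a fixed date
are known for equal weights \cite{Paul,BDWW}. Mean overlaps between the eigenvectors of
two windows are computed in \cite{BBP,RTB}, and tests for overlapping windows are
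developed in \cite{Koman}. Large deviations of a spiked eigenvalue and of its
eigenvector are obtained in \cite{Maida,BG}, from explicit matrix densities that are
not available for \eqref{ema}. Large deviations for unequal weights and no spike are
obtained in \cite{Maillard,HM}, and we use them. Passage times between $\phi$ and
$-\phi$ are studied in \cite{GGY} for a different mechanism, Langevin dynamics in a
frozen spiked matrix. We know of no earlier result on the time over which a moving top
eigenvector keeps its sign.

Section \ref{tools} reduces the problem to a random quadratic form. Section
\ref{angle} treats its typical fluctuations and gives the angle process. Section
\ref{sign} treats its rare fluctuations and gives the lifetime of the orientation.
Three technical lemmas are proved in the appendices.

\section{Secular equation and random matrix tools}\label{tools}

\subsection{The model}

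Fix $q>0$ and put $\eps=q/N$ and $w_k=\eps(1-\eps)^k$. We take the stationary solution
$\bE_t=\sum_{k\ge0}w_k|r^{t-k}\rangle\langle r^{t-k}|$ of \eqref{ema}. With $\phi$ as
first basis vector, $r^t=(\sqrt\Lambda\,g_t,\xi_t)$, where the $g_t\in\mathbb R$ and
$\xi_t\in\mathbb R^{N-1}$ are independent standard Gaussians.

Let $z_+>1$ solve $z_+-\ln z_+=1+q$. This is the upper edge of the noise band
\cite{PPK}. We always let $N\to\infty$ in one of two regimes:
\begin{itemize}
\item[(F)] $\Lambda$ is fixed and $\Lambda>\Lambda_c:=1+q/\ln z_+$;
\item[(L)] $\Lambda\to\infty$ and $\Lambda=O(N)$.
\end{itemize}
Regime (L) contains the setting of \cite{AB}, where $\Lambda$ is of order $N$. Below,
$c$ and $C$ are positive constants independent of $N$.

Let $\lambda^t$ be the top eigenvalue of $\bE_t$. Orient its unit eigenvector by
$\langle\phi^0|\phi\rangle>0$ and $\langle\phi^t|\phi^{t-1}\rangle>0$ for $t\ge1$, and
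write
\[
\langle\phi^t|\phi\rangle=S_t\cos\theta_t,\qquad S_t=\pm1,\quad
\theta_t\in[0,\pi/2).
\]
We call $S_t$ the orientation. Since $\bE_t$ has a density, $\lambda^t$ is simple and
$\langle\phi^t|\phi\rangle\ne0$ almost surely. Also
$\langle\phi^t|\phi^{t-1}\rangle\neq0$ almost surely, by the argument following
\eqref{rankone} below. The product $S_{t-1}S_t$ is a function of $(\bE_{t-1},\bE_t)$,
so it is a stationary sequence.

\subsection{The noise block}

Let $\bB_t=\sum_kw_k\xi_{t-k}\xi_{t-k}^\dagger$ be the block of $\bE_t$ orthogonal to
$\phi$, and let $b_t$ be its top eigenvalue. For $G<1/q$ set
\[
R(G)=\int_0^\infty\frac{e^{-a}\,\dd a}{1-qGe^{-a}}=-\frac{\ln(1-qG)}{qG}.
\]
This is an increasing convex bijection onto $(0,\infty)$. On $(0,1/q)$, the function
$1/G+R(G)$ is strictly convex, diverges at both ends and has minimum $z_+$. For
$z\ge z_+$, let $G_-(z)\le G_+(z)$ be the roots of $z=1/G+R(G)$ in that interval, and
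put
\[
y_\pm(z)=R(G_\pm(z))=z-1/G_\pm(z).
\]
We use three known facts.
\begin{itemize}
\item[(N1)] For $z>z_+$ one has $\Prob(b_t\ge z)=e^{-NI(z)+o(N)}$, where
\[
I(z)=\frac12\int_{z_+}^z\big(G_+(z')-G_-(z')\big)\,\dd z' .
\]
This is the real Gaussian case of the theorem of Husson and McKenna \cite{HM}; the
formula is due to Maillard \cite{Maillard}.
\item[(N2)] For $u\ge0$, let $\bB^{(u)}\le\bB$ be the noise block with $w_k$ replaced
by $w_k/(1+uNw_k)$. For $z>z_+$, $N^{-1}\tr(z-\bB^{(u)})^{-1}$ converges in
probability to the smallest positive root of $z=1/G+R(G-u)$. This is the weighted
Marchenko--Pastur theorem outside the support \cite[Chapters 4 and 6]{BS}.
\item[(N3)] For $z\ge C$ one has $\Prob(b_t\ge z)\le e^{-cNz}$. Indeed
$\E\,e^{\langle v|\bB|v\rangle/(4\eps)}\le e^{1/(2\eps)}$ for each unit vector $v$, and
it suffices to sum over a $\frac14$-net of the sphere.
\end{itemize}
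The cited theorems concern sums of $LN$ terms, for which the integral defining $R$
stops at $a=qL$. The omitted terms form $(1-\eps)^{LN}$ times a copy of $\bB$. By (N3),
for large $L$ their norm exceeds $\eta$ with probability at most
$\exp(-cN\eta e^{qL})$. So (N1) and (N2) follow on letting $L\to\infty$.

The bound (N3) also holds in dimension $N$. Since $\Lambda=O(N)$, it gives
\begin{equation}\label{norm}
\Prob\big(\|\bE_t\|>N^2/2\big)\le e^{-cN^2}.
\end{equation}

\subsection{The secular equation}

Let $\Xi$ be the matrix with columns $\xi_j$, let $g=(g_j)$, and let $W=W_t$ be
diagonal with entries $w_{t-j}$ for $j\le t$ and $0$ for $j>t$. Then
$\bB=\Xi W\Xi^\dagger$. Denote its eigenvalues and eigenvectors by $\nu_i$ and $e_i$,
and let $c_i=\langle e_i|\bE|\phi\rangle=\sqrt\Lambda\,\langle e_i|\Xi Wg\rangle$. For
$z>b_t$, the Schur complement shows that $\lambda^t\le z$ if and only if
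\begin{equation}\label{schur}
\bE_{11}+\sum_i\frac{c_i^2}{z-\nu_i}\le z ,
\end{equation}
with equality at $z=\lambda^t$.

We shall work on rare events, so we cut off the large $\nu_i$. Fix $z_1>z_+$. Put
$K=W^{1/2}\Xi^\dagger\Xi W^{1/2}$ and, for $|\zeta|<1/z_1$,
\[
M_t(\zeta)=W^{1/2}\big(1-\zeta\min(K,z_1)\big)^{-1}W^{1/2},\qquad
f_t(\zeta)=g^\dagger M_t(\zeta)\,g .
\]
With $\hat\nu_i=\min(\nu_i,z_1)$, the singular value decomposition of $\Xi W^{1/2}$
gives, for $z>z_1$,
\begin{equation}\label{trunc}
\Lambda f_t(1/z)=\bE_{11}+\sum_i\frac{\hat\nu_i}{\nu_i}\,\frac{c_i^2}{z-\hat\nu_i}.
\end{equation}
Comparison with \eqref{schur} shows that, almost surely,
\begin{equation}\label{implies}
\lambda^t\le z\quad\Longrightarrow\quad f_t(1/z)\le z/\Lambda .
\end{equation}
If $b_t\le z_1$ the cutoff has no effect. A root $\zeta\in(0,1/z_1)$ of
$\Lambda\zeta f_t(\zeta)=1$ is then equal to $1/\lambda^t$, and
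\begin{equation}\label{eigvec}
\phi^t=S_t\cos\theta_t\,\big(1,\ \sqrt\Lambda\,\zeta\,\Xi M_t(\zeta)g\big),\qquad
\Lambda\tan^2\theta_t=\frac{f_t'(\zeta)}{f_t(\zeta)^2}.
\end{equation}

The cutoff also gives strong concentration. If $x\mapsto\chi(x^2)$ is Lipschitz, then
$X\mapsto\chi(X^\dagger X)$ and $X\mapsto\chi(XX^\dagger)$ are Lipschitz in the
Hilbert--Schmidt norm. Here $X=\Xi W^{1/2}$, with $\|W\|=\eps$ and
$\|W\|_{\rm HS}=O(N^{-1/2})$. Therefore, as functions of $\Xi$,
\begin{equation}\label{lip}
\begin{gathered}
\tr M(\zeta)\ \text{ and }\ N^{-1}\ln\det\big(1+uNM(1/z)\big)\ \text{ are
$O(1/N)$-Lipschitz},\\
\tr\chi(\bB)\ \text{ is $O(1)$-Lipschitz},
\end{gathered}
\end{equation}
for fixed $u\ge0$ and $z>z_1$, and locally uniformly in $\zeta$.

\section{Fluctuations of the angle}\label{angle}

\subsection{The limiting process}

Write $G=G(\zeta)=G_-(1/\zeta)$ and $\bar f(\zeta)=R(G(\zeta))$. These functions are
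analytic for $|\zeta|<1/z_+$, with $G=\zeta+O(\zeta^2)$ and
$\bar f=1+q\zeta/2+O(\zeta^2)$.

In regime (F), the equation $\Lambda\zeta\bar f(\zeta)=1$ has the solution
$\zeta_*=1/\lambda_*$. With $\ell=1/(\Lambda-1)$ one finds
\begin{equation}\label{star}
G_*=G(\zeta_*)=\frac{1-e^{-q\ell}}{q},\qquad \lambda_*=\frac{1+\ell}{G_*}>z_+ ,
\end{equation}
and we put
\[
m=\ell\left(\frac{q(1+\ell)}{e^{q\ell}-1}-1\right).
\]
In regime (L) we put $\zeta_*=0$ and $m=1$.

Time lags are measured in units of $1/\eps$. For $s\ge0$ and
$\tilde G=G(\tilde\zeta)$, define
\[
A_s(\zeta,\tilde\zeta)=q\int_0^\infty
\frac{e^{-2a-s}\,\dd a}{(1-qGe^{-a})(1-q\tilde Ge^{-a-s})},\qquad
\Gamma_s=\frac{A_s}{1-G\tilde GA_s}.
\]
For $0\le\zeta<1/z_+$ one has $G^2A_0(\zeta,\zeta)=G^2R'(G)<1$. Since
$|G(\zeta)|\le G(|\zeta|)$, the Cauchy--Schwarz inequality shows that $\Gamma_s$ is
analytic for $|\zeta|,|\tilde\zeta|<1/z_+$. Finally, let $\mathcal D$ be the linear
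form
\[
\mathcal D h=\frac{h'}{\bar f'}-\frac{2+\zeta\bar f''/\bar f'}{\bar f+\zeta\bar f'}\,h
\qquad\text{evaluated at }\zeta=\zeta_* .
\]

\begin{theorem}\label{th:angle}
Assume {\rm (F)} or {\rm (L)}.
\begin{itemize}
\item[(a)] In probability, $\cos^2\theta_0\to m$ and, for each $s\ge0$,
\begin{align*}
\langle\phi^0|\phi^{\lfloor s/\eps\rfloor}\rangle&\longrightarrow
m\big(1+\Lambda G_*^2\,\Gamma_s(\zeta_*,\zeta_*)\big)&&\text{in regime {\rm (F)}},\\
\Lambda\big(1-\langle\phi^0|\phi^{\lfloor s/\eps\rfloor}\rangle\big)&\longrightarrow
\tfrac q2\,(1-e^{-s})&&\text{in regime {\rm (L)}}.
\end{align*}
\item[(b)] There are deterministic numbers $a_N\to\bar f'(\zeta_*)/\bar f(\zeta_*)^2$
such that
\[
s\longmapsto\sqrt N\,\big(\Lambda\tan^2\theta_{\lfloor s/\eps\rfloor}/a_N-1\big)
\]
converges in finite-dimensional distributions to a centered stationary Gaussian
process. Its covariance at lag $s$ is
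$2\,\mathcal D_\zeta\mathcal D_{\tilde\zeta}\Gamma_s$.
\item[(c)] In regime {\rm (L)}, let $x_t=1-\cos\theta_t$. There are deterministic
$\mu_N\sim q/(4\Lambda)$ such that $\sqrt N(x_{\lfloor s/\eps\rfloor}/\mu_N-1)$ has the
same limit, and the covariance is
\begin{equation}\label{cov}
\boxed{\ \Big(2-\frac{2q}{3}\Big)e^{-2s}+\frac{4q}{3}\,e^{-s}.\ }
\end{equation}
\end{itemize}
\end{theorem}

As in the fixed-date theory \cite{Paul}, we condition on $\Xi$ and study a quadratic
form in $g$. The following two-time traces are computed in Appendix \ref{appA}.

\begin{lemma}\label{lem:traces}
Let $M=M_0(\zeta)$ and $\tilde M=M_t(\tilde\zeta)$, where $\eps t\to s\ge0$. In
probability, and locally uniformly for $|\zeta|,|\tilde\zeta|<1/z_1$,
\[
\tr M\to\bar f(\zeta),\qquad N\tr(M\tilde M)\to\Gamma_s,\qquad
\tr(M\Xi^\dagger\Xi\tilde M)\to\frac{G\tilde G}{\zeta\tilde\zeta}\,\Gamma_s .
\]
\end{lemma}

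\begin{proof}[Proof of Theorem \ref{th:angle}]
Choose $z_1>z_+$ with $\zeta_*<1/z_1$. By (N1) we may assume that $b_t\le z_1$ at the
finitely many dates considered. Let $\bar f_N=\E\tr M$, which tends to $\bar f$. By
\eqref{lip}, $\tr M-\bar f_N$ is $O(1/N)$ in $L^2$.

Given $\Xi$, consider a real linear combination of values and derivatives of the
functions $\sqrt N(f_t-\tr M_t)$ at real points. It is a centered Gaussian quadratic
form whose matrix has operator norm $O(N^{-1/2})$. Its variance converges by Lemma
\ref{lem:traces}, so its cumulants of order at least three tend to zero. Hence the
functions $h_t=\sqrt N(f_t-\bar f_N)$ are asymptotically jointly Gaussian, with
covariance $2\Gamma_s$. Their second moments are locally bounded, so by Cauchy's
formula they and their derivatives are locally uniformly bounded in probability.

Let $\zeta_N$ solve $\Lambda\zeta\bar f_N(\zeta)=1$, and put
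$a_N=\bar f_N'(\zeta_N)/\bar f_N(\zeta_N)^2$. Since $(\zeta\bar f)'\ge1$ on the
positive axis, $\zeta_N\to\zeta_*$. For the same reason the root $\zeta^t$ of
$\Lambda\zeta f_t(\zeta)=1$ satisfies
\[
\sqrt N(\zeta^t-\zeta_N)=-\frac{\zeta h_t}{\bar f+\zeta\bar f'}\Big|_{\zeta_*}
+o_{\Prob}(1).
\]
Expanding $\ln f_t'-2\ln f_t$ at $\zeta^t$ and using \eqref{eigvec}, we get
\[
\sqrt N\ln\frac{\Lambda\tan^2\theta_t}{a_N}
=\frac{h_t'}{\bar f'}-\frac{2h_t}{\bar f}
-\Big(\frac{\bar f''}{\bar f'}-\frac{2\bar f'}{\bar f}\Big)
\frac{\zeta h_t}{\bar f+\zeta\bar f'}+o_{\Prob}(1)
=\mathcal Dh_t+o_{\Prob}(1).
\]
This proves (b).

For (a), the matrix $\Xi M$ has norm $O(N^{-1/2})$ and rank less than $N$. Thus
$g^\dagger M\Xi^\dagger\Xi\tilde Mg$ has conditional variance $O(1/N)$, and it has the
same locally uniform limit as the trace. Moreover $S_{\lfloor s/\eps\rfloor}=1$ with
probability tending to one, by Proposition \ref{prop:rare}, whose proof does not use
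the present theorem. In regime (F), \eqref{eigvec} now gives the stated overlap with
$\cos^2\theta_0\to(1+\Lambda G_*^2\Gamma_0)^{-1}$. This number equals $m$, because
$G_*^2A_0=(e^{q\ell}-1)/q-\ell$. In regime (L) one has $\Lambda\zeta^t\to1$. The scalar
product of the transverse parts, multiplied by $\Lambda$, tends to
$\Gamma_s(0,0)=qe^{-s}/2$, while $\Lambda(1-\cos\theta_0\cos\theta_t)\to q/2$. This
proves (a).

For (c), $x_t=\chi(\tan^2\theta_t)$ with $\chi(v)=1-(1+v)^{-1/2}$, and
$v\chi'(v)/\chi(v)\to1$ as $v\to0$. So we may take $\mu_N=\chi(a_N/\Lambda)$. At
$\zeta_*=0$ we have $\mathcal Dh=(2/q)h'(0)-2h(0)$. Up to terms divisible by $\zeta^2$
or $\tilde\zeta^2$,
\[
\Gamma_s=\frac q2e^{-s}+\frac{q^2}{3}\big(e^{-s}\zeta+e^{-2s}\tilde\zeta\big)
+\frac{q^2(1+q)}{4}e^{-2s}\zeta\tilde\zeta .
\]
The covariance is therefore
$2(1+q)e^{-2s}-\frac{8q}{3}(e^{-s}+e^{-2s})+4qe^{-s}$, which is \eqref{cov}.
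\end{proof}

\subsection{Comparison with the P\"oschl--Teller diffusion}

The variogram of \cite[Section 5.2]{AB} amounts to the covariance $2(1+q)e^{-2s}$ in
place of \eqref{cov}. The two agree only as $q\to0$. The true variance is $2(1+q/3)$,
and the slowest relaxation rate is $\eps$ rather than $2\eps$. A stationary Gaussian
process with continuous covariance is Markov only if that covariance is a single
exponential. For \eqref{cov} this happens only at $q=3$.

The origin of the difference can be seen informally as follows. As $\Lambda\to\infty$,
$\Lambda\tan^2\theta_t$ tends to $|\beta_t|^2$, where $\beta_t=\Xi W_tg/f_t(0)$
satisfies
\[
\beta_t=\beta_{t-1}+\eps\,g_t\,(\xi_t-g_t\beta_{t-1})/f_t(0).
\]
The increment of $|\beta_t|^2$ contains $-2\eps g_t^2|\beta|^2$ and
$\eps^2g_t^2|\xi_t|^2$. Since $|\beta|^2\approx q/2$ and $\eps|\xi_t|^2\approx q$,
these two terms cancel to leading order. In \cite[Appendix D]{AB} the second is
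replaced by its mean while the fluctuations of the first are kept. The fluctuations of
$f_t(0)$ are also dropped there, and they are the source of the term $e^{-s}$.

\section{Lifetime of the orientation}\label{sign}

\subsection{The barrier}

For $y>0$, let $G<1/q$ solve $R(G)=y$ and put $H(y)=yG-\Li_2(qG)/q$, where $\Li_2$ is
the dilogarithm. Then $H'(y)=G$. For $z\ge z_+$ define
\[
\Phi_z(y)=H(y)+\ln(z-y),\qquad 0<y<z .
\]
Its critical points are $y_\pm=y_\pm(z)$. It decreases on $(0,y_-)$ and increases on
$(y_-,y_+)$. Differentiating in $z$ shows that the rate in (N1) is
\[
I(z)=\tfrac12\big(\Phi_z(y_+)-\Phi_z(y_-)\big).
\]
In regime (F), one has $z/\Lambda\le y_-(z)$ exactly when $z\le\lambda_*$. For
$z_+\le z\le\lambda_*$ we put
\[
J(z)=\tfrac12\big(\Phi_z(z/\Lambda)-\Phi_z(y_-)\big).
\]
Thus $I(z)$ is the cost of raising a noise eigenvalue to $z$, and we shall see that
$J(z)$ is the cost of lowering the market eigenvalue to $z$. The barrier is the minimum
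of $I+J$:
\begin{equation}\label{Delta}
\boxed{\ \Delta=\frac12\min_{z_+\le z\le\lambda_*}
\Big[\Phi_z(z/\Lambda)+\Phi_z(y_+(z))-2\,\Phi_z(y_-(z))\Big].\ }
\end{equation}
It is positive, since $I$ vanishes only at $z_+$ and $J$ only at $\lambda_*$. Put
\[
\Delta_N=\Delta\quad\text{in regime (F)},\qquad
\Delta_N=\frac{(\ln\Lambda)^2}{4q}\quad\text{in regime (L)}.
\]
In both regimes $N\Delta_N=o(N^2)$, so events of probability $e^{-cN^2}$ will be
negligible.

\begin{theorem}\label{th:sign}
Assume {\rm (F)} or {\rm (L)}, and let $T_N$ be the first $n$ such that
$\E S_n\le e^{-2}$. Then
\[
\ln T_N\sim N\Delta_N .
\]
The process $s\mapsto S_{\lfloor sT_N\rfloor}$ converges in finite-dimensional
distributions to the telegraph process that starts at $+1$ and changes sign at the
points of a Poisson process of rate one. For every $s>0$,
\[
\E\,\langle\phi^0|\phi^{\lfloor sT_N\rfloor}\rangle\longrightarrow m\,e^{-2s}.
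\]
\end{theorem}

The proof has three parts. We show that a change of sign on a given day costs at least
$N\Delta_N$. We then show that the eigenvector can be made almost orthogonal to $\phi$
at that cost. This is not yet enough, since every crossing of the equator $\phi^\perp$
might be undone shortly afterwards. A reflection argument rules this out.

The first two parts rest on the lower tail of $f=f_t$, computed in Appendix \ref{appB}.
It matters that the estimate stays valid when $\Xi$ itself makes a deviation of
probability $e^{-CN}$.

\begin{lemma}\label{lem:tail}
{\rm (a)} Fix $z>z_1>z_+$, $0<y<y_-(z)$ and $\eta>0$. For large $N$, outside an event
of probability at most $e^{-cN^2}$ that depends only on $\Xi$,
\[
\Big|\frac1N\ln\Prob\big(f(1/z)\le y\,\big|\,\Xi\big)
+\frac12\big(\Phi_z(y)-\Phi_z(y_-)\big)\Big|\le\eta .
\]
{\rm (b)} If $y=y_N\to0$ with $y_N>0$, then
$\ln\Prob(f(0)\le y)\sim-N(\ln y)^2/(4q)$.
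\end{lemma}

\subsection{Changes of sign are rare}

\begin{prop}\label{prop:rare}
Under {\rm (F)} or {\rm (L)},
$p_N:=\Prob(S_t\ne S_{t-1})\le e^{-(1-o(1))N\Delta_N}$.
\end{prop}

\begin{proof}
We first show that, almost surely,
\begin{equation}\label{necessary}
S_t\ne S_{t-1}\quad\Longrightarrow\quad b_t\ge(1-\eps)\lambda^{t-1}.
\end{equation}
For $0\le a\le1$, let $\lambda(a)$ be the top eigenvalue of
$\bE(a)=(1-\eps)\bE_{t-1}+a\eps|r^t\rangle\langle r^t|$, and suppose that
$b_t<\lambda(0)$. The noise block of $\bE(a)$ is at most $\bB_t$, and
$\lambda(a)\ge\lambda(0)$. By interlacing, $\lambda(a)$ is simple and its eigenvector
is not orthogonal to $\phi$. Choose this eigenvector $v(a)$ continuously, with
$\langle v(a)|\phi\rangle>0$. Then
\begin{equation}\label{rankone}
\big(\lambda(a)-\lambda(0)\big)\langle v(a)|v(0)\rangle
=a\eps\,\langle v(a)|r^t\rangle\langle r^t|v(0)\rangle .
\end{equation}
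Almost surely $\langle r^t|v(0)\rangle\ne0$. If $v(a)$ were orthogonal to $v(0)$, it
would therefore be orthogonal to $r^t$. It would then be a second top eigenvector of
$\bE(0)$, which is impossible. By continuity $\langle v(1)|v(0)\rangle>0$, that is,
$S_t=S_{t-1}$. This proves \eqref{necessary}.

In regime (F), take a grid $z_+=z^{(0)}<\dots<z^{(n)}=\lambda_*$ and a cutoff
$z_1\in(z_+,z^{(1)})$. We split the event in \eqref{necessary} according to the value
of $\lambda^{t-1}$. If $z^{(i)}<\lambda^{t-1}\le z^{(i+1)}$, then by \eqref{implies}
\[
b_t\ge(1-\eps)z^{(i)}\qquad\text{and}\qquad
f_{t-1}(1/z^{(i+1)})\le z^{(i+1)}/\Lambda .
\]
The first event depends only on $\Xi$. By (N1) and Lemma \ref{lem:tail}(a), the
intersection has probability at most $\exp(-N[I(z^{(i)})+J(z^{(i+1)})]+o(N))$. In the
same way, the cases $\lambda^{t-1}\le z_+$ and $\lambda^{t-1}>\lambda_*$ cost at least
$J(z^{(1)})$ and $I(\lambda_*)$ respectively. Since $I$ and $J$ are continuous,
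refining the grid gives the bound.

In regime (L), we use $\lambda^{t-1}\ge\Lambda f_{t-1}(0)$ to get
\[
p_N\le\Prob\big(b_t\ge(\ln\Lambda)^3\big)
+\Prob\big(f(0)\le2(\ln\Lambda)^3/\Lambda\big).
\]
The bound follows from (N3) and Lemma \ref{lem:tail}(b).
\end{proof}

\subsection{Reaching the equator}

Call a positive semidefinite matrix \emph{admissible} if its norm is at most $N^2$. Let
$\mathcal C$ be the set of admissible matrices whose unit top eigenvectors $v$ satisfy
$|\langle v|\phi\rangle|\le N^{-3}$.

\begin{prop}\label{prop:equator}
Under {\rm (F)} or {\rm (L)}, there is $\pi_N\ge e^{-(1+o(1))N\Delta_N}$ such that the
chain \eqref{ema}, started from any admissible $\bE_0$, satisfies
$\Prob(\bE_{N^2}\in\mathcal C)\ge\pi_N$.
\end{prop}

\begin{proof}
Consider first the stationary chain at date $t=N^2$. Fix $\eta>0$ and $z>z_1>z_+$,
with $z<\lambda_*$ in regime (F). Call an index $i$ \emph{high} if $\nu_i>z_1$.

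The number of high indices is at most $\tr\chi(\bB)$, where $\chi$ increases linearly
from $0$ to $1$ between $(z_++z_1)/2$ and $z_1$ and is constant elsewhere. By (N1) the
mean of this trace tends to zero. By \eqref{lip}, it exceeds $N^{3/4}$ with
probability at most $e^{-cN^{3/2}}$. So the following conditions on $\Xi$ hold
together with probability at least $e^{-NI(z+\eta)-o(N)}$:
\begin{itemize}
\item $z+\eta\le b_t\le N$, and there are at most $N^{3/4}$ high indices;
\item in regime (F), the estimate of Lemma \ref{lem:tail}(a) holds for $y=z/\Lambda$.
\end{itemize}
Given such a $\Xi$, we impose on $g$ the conditions
\begin{equation}\label{condg}
f(1/z)\le z/\Lambda,\qquad |c_i|\le N^{-4}\quad\text{for every high }i .
\end{equation}
In regime (F) the first has probability at least $e^{-N(J(z)+\eta)}$. In regime (L) it
follows from $f(0)\le(z-z_1)/\Lambda$, so it has probability at least
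$e^{-(1+o(1))N\Delta_N}$. Each $c_i$ is a centered Gaussian of variance at most
$\Lambda\eps b_t=O(N)$, so each of the other conditions has probability at least
$N^{-5}$.

By Khatri's inequality \cite{Khatri}, a symmetric convex set and a symmetric slab are
positively correlated under any centered Gaussian measure. The slabs in \eqref{condg}
therefore cost at most a factor $N^{-5N^{3/4}}=e^{-o(N)}$. In regime (F) we now take
$\eta$ small and $z$ close to a minimizer in \eqref{Delta}. In regime (L) the cost
$NI(z+\eta)$ is $o(N\Delta_N)$. In both cases, for any prescribed $\delta>0$, all the
conditions hold with probability at least $e^{-(1+\delta)N\Delta_N}$ for large $N$.

On this event, let $\bE^\circ$ be obtained from $\bE_t$ by setting the high $c_i$ to
zero. Then $\|\bE_t-\bE^\circ\|\le N^{-7/2}$, and $\bE^\circ$ has two blocks. The first
is spanned by the high $e_i$ and has an eigenvalue at least $z+\eta$. The second
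contains $\phi$, and by \eqref{trunc}, \eqref{condg} and the Schur complement its
spectrum is at most $z$. Let $P$ project on the second block. If
$\|\bE'-\bE^\circ\|\le2N^{-7/2}$, a top eigenpair $(\lambda',v)$ of $\bE'$ satisfies
$(\lambda'-\bE^\circ)Pv=P(\bE'-\bE^\circ)v$. Hence, for large $N$,
\begin{equation}\label{robust}
|\langle v|\phi\rangle|\le|Pv|\le4N^{-7/2}/\eta\le N^{-3}.
\end{equation}

By \eqref{norm}, we may also require that $\bE_0$ and $\bE_t$ have norm at most
$N^2/2$, losing at most half of the probability. Replacing $\bE_0$ by any admissible
matrix, with the same later returns, moves $\bE_t$ by at most $N^2e^{-qN}$. By
\eqref{robust} the new matrix is in $\mathcal C$. Since $\delta$ is arbitrary, the
proposition follows.
\end{proof}

\subsection{Loss of the sign}

The matrix $\bE_t$ itself forgets its past quickly. Put $D=N^2+2N$. The next lemma is
proved in Appendix \ref{appC}.

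\begin{lemma}\label{lem:mix}
Uniformly over admissible starting matrices $\bE_0$, the total variation distance
between the law of $\bE_D$ and the stationary law tends to zero.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{th:sign}]
Let $\rho(n)=\E S_n=\E[S_tS_{t+n}]$. We have $|\rho(n+1)-\rho(n)|\le2p_N$, and
$Dp_N\to0$ by Proposition \ref{prop:rare}.

\emph{Step 1: independent increments.} Let $Z$ be determined by the returns up to date
$n$, with $|Z|\le1$. Then, uniformly in $Z$, $n$ and $k$,
\begin{equation}\label{indep}
\E[Z\,S_nS_{n+k}]=\E[Z]\,\rho(k)+o(1).
\end{equation}
Indeed, replacing $S_nS_{n+k}$ by $S_{n+D}S_{n+D+k}$ changes the left side by at most
$4Dp_N$. We then condition on the past up to date $n$ and apply \eqref{norm} and Lemma
\ref{lem:mix}.

\emph{Step 2: from the equator, both signs are equally likely.} Start the Markov chain
$(\bE_t,\phi^t)$ from a state with $\bE_0\in\mathcal C$. We claim that, uniformly in
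this state and in $n\ge2D$,
\begin{equation}\label{coin}
\E[S_n\,|\,\bE_0,\phi^0]=o(1).
\end{equation}
Let $\Pi={\bf I}-2|\phi^0\rangle\langle\phi^0|$, and replace each later return $r^t$ by
$\Pi r^t$. Since $\Pi\bE_0\Pi=\bE_0$, the matrices become $\Pi\bE_t\Pi$. Since
$-\Pi\phi^0=\phi^0$, the eigenvectors oriented by continuity become $-\Pi\phi^t$.

The relative entropy of the law of $\Pi r^t$ with respect to that of $r^t$ is
\[
\frac{(\Lambda-1)^2}{2\Lambda}\big(1-\langle\phi|\Pi|\phi\rangle^2\big)
\le2\Lambda N^{-6}.
\]
Its sum over $D$ days tends to zero. By Pinsker's inequality, $\phi^D$ and
$-\Pi\phi^D$ have the same law up to $o(1)$ in total variation.

By Lemma \ref{lem:mix} and Theorem \ref{th:angle}(a), $\cos^2\theta_D\ge m/2$ with
probability $1-o(1)$. As $|\Pi\phi-\phi|\le2N^{-3}$, the sign of
$\langle-\Pi\phi^D|\phi\rangle$ is then $-S_D$. Therefore $S_D$ has mean $o(1)$.

For $n\ge2D$, write $S_n=S_D\,(S_DS_{2D})\,(S_{2D}S_n)$. By Lemma \ref{lem:mix}, with
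probability $1-o(1)$ the matrix $\bE_D$ is admissible and the middle factor equals $1$.
By the same lemma, given an admissible $\bE_D$ and the earlier past, the last factor has
mean $\rho(n-2D)+o(1)$. This proves \eqref{coin}.

\emph{Step 3: the time scale.} Since $1-\rho(n)\le2np_N$, we have
$T_N\ge(1-e^{-2})/(2p_N)$. For the upper bound, examine the stationary chain every
$N^2$ days, up to the date $n_0=N^2\lceil N/\pi_N\rceil$. By Proposition
\ref{prop:equator} and \eqref{norm}, the probability that it is never found in
$\mathcal C$ is at most $e^{-N}+n_0e^{-cN^2}=o(1)$. Applying \eqref{coin} at the first
visit gives $\rho(n_0+2D)=o(1)$. Thus $T_N\le n_0+2D$ for large $N$, and
$\ln T_N\sim N\Delta_N$.

\emph{Step 4: the limit process.} By \eqref{indep}, $\rho(n+k)=\rho(n)\rho(k)+o(1)$
uniformly. Also $\rho(T_N)\to e^{-2}$, and $\rho(n)>e^{-2}$ for $n<T_N$. Fix an integer
$j\ge2$. For $n\le T_N/j$ we have $\rho(n)>0$ and $\rho(n)^j=\rho(jn)+o(1)$, so
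\[
\min_{n\le T_N/j}\rho(n)\ge e^{-2/j}-o(1),\qquad
\rho(\lfloor T_N/j\rfloor)\to e^{-2/j}.
\]
The second relation gives $\rho(\lfloor sT_N\rfloor)\to e^{-2s}$ for rational $s$, and
the first extends it to all $s\ge0$, locally uniformly. By \eqref{indep}, the changes
of sign over disjoint intervals are asymptotically independent. This identifies the
telegraph process.

Finally, $\langle\phi^0|\phi^n\rangle$ is $S_n\cos\theta_0\cos\theta_n$ plus the scalar
product of the transverse parts. For $n\ge D$, Lemma \ref{lem:mix} makes $\bE_n$
independent of $\bE_0$ up to $o(1)$ in total variation. The stationary law is invariant
under rotations of $\phi^\perp$, so the transverse term tends to zero in probability.
Since $\cos\theta_0\cos\theta_n\to m$, the last assertion follows.
\end{proof}

\subsection{Qualitative properties of the barrier}

One might expect the sign to survive until the market eigenvalue falls into the noise
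band, which costs $J(z_+)$. It is lost exponentially sooner.

\begin{prop}
In regime {\rm (F)}, every minimizer in \eqref{Delta} lies strictly between $z_+$ and
$\lambda_*$, so that $\Delta<J(z_+)$. There is $\eta>0$ such that, for every fixed $s$,
\[
\Prob\big(\lambda^t>z_++\eta\ \text{ for all }\ 0\le t\le sT_N\big)\to1 .
\]
As $\Lambda\downarrow\Lambda_c$, $\Delta$ is of order $(\Lambda-\Lambda_c)^3$ and
$\Delta/J(z_+)\to8/9$, whatever the value of $q$.
\end{prop}

\begin{proof}
We have $2I'=G_+-G_-$, which vanishes only at $z_+$. On the other hand
\[
2J'(z)=\frac{\Phi_z'(z/\Lambda)}{\Lambda}+\frac1{z-z/\Lambda}-\frac1{z-y_-}
\]
is negative on $[z_+,\lambda_*)$ and vanishes at $\lambda_*$. So neither endpoint is a
minimizer. Choose $\eta$ with $J(z_++\eta)>\Delta$. The second assertion follows from
\eqref{implies}, Lemma \ref{lem:tail}(a) and a union bound.

Let $y_c=y_\pm(z_+)=z_+/\Lambda_c$. With $R(G)=y$, one has
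$\Phi'_{z_+}(y)=G\,\big(z_+-1/G-R(G)\big)/(z_+-y)$, which has a zero of order exactly
two at $y_c$. Hence, for some $\kappa>0$,
\[
\Phi_z(y_c+v)-\Phi_z(y_c)=\kappa\big(a^2v-v^3/3\big)+O(a^4+v^4),
\qquad \kappa a^2=\frac{z-z_+}{(z_+-y_c)^2}.
\]
Put $d=y_c-z_+/\Lambda$, which is of order $\Lambda-\Lambda_c$. Then
$y_\pm=y_c\pm a+O(a^2)$ and $z/\Lambda=y_c-d+O(a^2)$, and $a$ ranges over
$[0,d+O(d^2)]$. We obtain
\[
2(I+J)=\kappa\big(d^3/3-a^2d+2a^3\big)+O(d^4).
\]
The bracket equals $d^3/3$ at $a=0$. Its minimum is $8d^3/27$, at $a=d/3$.
\end{proof}

The barrier can be low even when the eigenvector is well measured. For $q=1$ and
$\Lambda=3$, the formulas give $m\approx0.66$ and $\Delta\approx0.03$.

\section{Conclusion \& Open problems}

For Gaussian returns with one spike, in regimes (F) and (L), measurement noise makes the
oriented top eigenvector relax twice. Over the memory time of the estimator, its overlap
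with its past falls to the plateau $m$, and its angle has the Gaussian fluctuations of
Theorem \ref{th:angle}. For a strong market mode, \eqref{cov} should replace the
P\"oschl--Teller covariance as the noise benchmark. Over the much longer time $T_N$ the
plateau itself decays, although the true covariance never changes. For a market mode
with $\Lambda$ of order $N$ this time is far beyond any data set. For a weak factor the
barrier is small, and a reversal of sign need not signal a real change.

Several questions remain. We have determined $\ln T_N$ only to leading order, so the
prefactor of $T_N$ is open, and it will matter at moderate $N$. The cubic vanishing of
$\Delta$ suggests a crossover for $\Lambda-\Lambda_c$ of order $N^{-1/3}$, which we have
not studied. The orientation of the span of several top eigenvectors raises the same
question as the sign of one. Finally, the barrier depends on Gaussian tails. With
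Student returns a single large day can lift a noise eigenvalue to the top, and we expect
a much shorter lifetime.

\appendix

\section{Proof of Lemma \ref{lem:traces}}\label{appA}

We use the leave-one-out method \cite{BS}. Tildes refer to date $t$ and to
$\tilde\zeta$. We work on the event $b_0,b_t\le z_1$, whose probability tends to one.
There the three traces are analytic and locally bounded, uniformly in $N$. By Vitali's
theorem it suffices to treat real $z=1/\zeta$ and $\tilde z=1/\tilde\zeta$ larger than
$3z_1$.

Let $\cR=(z-\bB)^{-1}$, so that $M=W+W\Xi^\dagger\cR\,\Xi W$ and
$\zeta\,\Xi M=\cR\,\Xi W$. In this appendix $W_j$ is the $j$th diagonal entry of $W$. On
other matrices, a subscript $j$ means that $\xi_j$ has been removed. The
Sherman--Morrison formula gives
\[
\cR\,\xi_j=d_j\,\cR_j\xi_j,\qquad M_{jj}=W_jd_j,\qquad
d_j=\big(1-W_j\,\xi_j^\dagger\cR_j\xi_j\big)^{-1}.
\]
Since $W_j|\xi_j|^2\le z_1$, we have $1\le d_j\le2$.

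If $Y$ is independent of $\xi_j$, then $\xi_j^\dagger Y\xi_j$ has mean $\tr Y$ and
variance at most $2\|Y\|_{\rm HS}^2$. Removing $\xi_j$ only lowers $\bB$ and
$\tilde\bB$, so the norm bounds needed here hold on an event independent of $\xi_j$.
The removal changes $\tr\cR$ and $\tr\cR\tilde\cR$ by $O(1)$. With
$\tau=N^{-1}\tr\cR\tilde\cR$ and (N2), we get
\[
d_j=(1-NW_jG)^{-1}+o(1),\qquad
N^{-1}\xi_j^\dagger\cR\tilde\cR\,\xi_j=d_j\tilde d_j\,\tau+o(1).
\]
The errors tend to zero in $L^1$, uniformly in $j$. They can be summed because
$\sum_jW_j=1$ and $N\tilde W_j\le q$. Riemann sums then give
\[
\tr M=\sum_jW_jd_j\to R(G),\qquad N\sum_jW_j\tilde W_jd_j\tilde d_j\to A_s .
\]
The first of these is the first limit of the lemma.

Next, $z\cR=1+\bB\cR$ and $\tilde d_j=1+N\tilde W_j\tilde G\tilde d_j+o(1)$. Hence
\[
z\tau=\tilde G+\tau\sum_jW_jd_j\tilde d_j+o(1)
=\tilde G+\tau\big(R(G)+\tilde GA_s\big)+o(1).
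\]
Since $z-R(G)=1/G$, this gives $\tau\to G\tilde G/(1-G\tilde GA_s)$. Put
$Q=\sum_jW_j\tilde W_j\xi_j\xi_j^\dagger$. Then
\[
\zeta\tilde\zeta\,\tr(M\Xi^\dagger\Xi\tilde M)=\tr(\cR Q\tilde\cR)
=A_s\tau+o(1)\to G\tilde G\,\Gamma_s ,
\]
which is the third limit.

For $k\ne j$ we have $M_{jk}=W_jW_kd_j\,\xi_j^\dagger\cR_j\xi_k$. Therefore
\[
N\tr(M\tilde M)=N\sum_jW_j\tilde W_jd_j\tilde d_j\,
\big(1+\xi_j^\dagger\cR_jQ_j\tilde\cR_j\xi_j\big).
\]
As $\|Q\|\le\eps z_1$, the last quadratic form equals $\tr(\cR Q\tilde\cR)+o(1)$. The
limit is $A_s(1+G\tilde G\Gamma_s)=\Gamma_s$. \qed

\section{Proof of Lemma \ref{lem:tail}}\label{appB}

(a) For $u\ge0$ we have $\E[e^{-uNf(1/z)/2}\,|\,\Xi]=e^{-N\psi_N(u)/2}$, where
\[
\psi_N(u)=N^{-1}\ln\det\big(1+uNM(1/z)\big).
\]
We first find the limit of $\psi_N$ in probability. When $b\le z_1$,
\begin{equation}\label{detid}
\det\big(1+uNM(1/z)\big)=\frac{\det(1+uNW-K/z)}{\det(1-K/z)}
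=\det(1+uNW)\,\frac{\det(z-\bB^{(u)})}{\det(z-\bB)} .
\end{equation}
Let $G_u$ be the root in (N2). The function $1/G+R(G-u)$ is strictly convex, with
minimum at most $z_+<z$. So this root is simple and smooth in $u$ and $z$, and
$G_u\le G_0$. A Riemann sum gives $N^{-1}\ln\det(1+uNW)\to-\Li_2(-qu)/q$. Integrating
(N2) in $z$ gives
\[
\frac1N\ln\det(z-\bB^{(u)})\to
zG_u-1-\ln G_u-\frac{\Li_2(q(G_u-u))-\Li_2(-qu)}{q},
\]
because the right side has $z$-derivative $G_u$ and equals $\ln z+o(1)$ as
$z\to\infty$. At $u=0$ it equals $\Phi_z(y_-)$. By \eqref{detid}, $\psi_N(u)$ tends to
\[
\psi(u)=zG_u-1-\ln G_u-\Li_2(q(G_u-u))/q-\Phi_z(y_-).
\]
This expression is stationary with respect to $G_u$. With $y_u=R(G_u-u)=z-1/G_u$, we
obtain
\[
\psi'(u)=y_u,\qquad \psi(u)-uy_u=\Phi_z(y_u)-\Phi_z(y_-).
\]
The function $y_u$ is continuous, equals $y_-$ at $u=0$ and tends to $0$ as
$u\to\infty$. It thus takes every value in $(0,y_-)$.

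By \eqref{lip} and Gaussian concentration, $\psi_N$ is as close to $\psi$ as we wish at
finitely many prescribed points, outside an event of probability $e^{-cN^2}$. We work
outside this event. Choosing $u$ with $y_u=y$, Markov's inequality gives the upper
bound
\[
\Prob(f(1/z)\le y\,|\,\Xi)\le e^{-N(\psi_N(u)-uy)/2}.
\]
For the lower bound, choose $u>0$ with $y_u=y-\delta$ and tilt the law of $g$ by
$e^{-uNf(1/z)/2}$. Since $\psi'(u)=y_u$, Markov's inequality at two points close to $u$
shows that $|f(1/z)-y_u|\le\delta$ with tilted probability at least $1/2$. Hence
\[
\Prob(f(1/z)\le y\,|\,\Xi)\ge\tfrac12\,e^{-N(\psi_N(u)-uy_u+u\delta)/2}.
\]
As $\delta\to0$ the parameter $u$ stays bounded, and (a) follows.

(b) Here $f(0)=\sum_kw_kg_{t-k}^2$. Comparing the sum with an integral, we find as
$u,N\to\infty$ that
\[
-\ln\E\,e^{-uNf(0)/2}=\frac12\sum_k\ln(1+uNw_k)\sim\frac{N(\ln u)^2}{4q}.
\]
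Markov's inequality with $u=1/y$ gives the upper bound. For the lower bound take
$u=(\ln y)^2/y$. The tilted mean of $f(0)$ is
$\sum_kw_k/(1+uNw_k)\le C(\ln u)/u\le y/2$. So $f(0)\le y$ with tilted probability at
least $1/2$, and $\Prob(f(0)\le y)\ge\frac12\E\,e^{-uNf(0)/2}$. \qed

\section{Proof of Lemma \ref{lem:mix}}\label{appC}

By \eqref{norm}, it suffices to compare two admissible starting matrices. Multiply all
matrices on both sides by the inverse square root of the true covariance. This makes the
returns standard Gaussian and does not increase any norm. Use the same first $N^2$
returns for both chains. Up to a common additive matrix, the two values of $\bE_D$ are
then $Y$ and $Y+V$. Here $V$ is deterministic with $\|V\|\le N^2e^{-qN}$, and
$Y=XX^\dagger$, where $X$ is $N\times2N$ with independent Gaussian columns of covariance
$w_k{\bf I}$, $0\le k<2N$.

Let $\Omega={\rm diag}(w_0,\dots,w_{2N-1})$, whose entries are all of order $1/N$. By
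the polar decomposition of $X$, the density of $Y$ is proportional to
\[
(\det Y)^{(N-1)/2}\int\exp\Big(-\tfrac12\tr\big(Y\,O\,\Omega^{-1}O^\dagger\big)\Big)\,
\dd O ,
\]
where $O$ is uniform among $N\times2N$ matrices with orthonormal rows. On any set
$\{c\le Y\le C\}$, the logarithm of this density is $O(N^2)$-Lipschitz in the operator
norm. By the standard bounds on the extreme singular values of a Gaussian matrix
\cite[Chapter 5]{BS}, we can choose $c$ and $C$ so that $2c\le Y\le C/2$ with
probability tending to one. On that set, the densities of $Y$ and $Y+V$ have ratio
$1+O(N^4e^{-qN})$. Their total variation distance therefore tends to zero. \qed

\end{document}
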